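\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\epf}{\hfill$\square$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}_n}
\newcommand{\KK}{\mathcal{K}_h}
\newcommand{\RR}{\mathcal{R}_n}
\newcommand{\LL}{\mathcal{L}}
\begin{document}

\begin{center}\large\sc
On the Mean Squared Error of the Local Polynomial Regression Estimator with Cross-Validated Bandwidths: Sharp Moment Thresholds\\[.2in]
\normalsize\rm Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} A local polynomial estimator with a cross-validated bandwidth is known to have the same limit distribution as the estimator with the optimal nonstochastic bandwidth. We determine how many error moments are needed for the two to have the same asymptotic mean squared error. We consider a smooth regression, a design density that is positive and continuous on a compact interval, strong mixing faster than every power, and a search over bandwidths down to $n^{-\kappa}$, $\kappa<1$. For every odd degree and every order of derivative we obtain the critical moment order in three classes of processes. For the local linear slope, as $\kappa\uparrow1$, it tends to $17/5$ under independence, to $24/5$ with strictly exogenous regressors, and to $(22+8\sqrt6)/5$ under general mixing. For the regression itself any order above two suffices in the first two classes, but not in the third. The results come from an expansion of the cross-validation criterion that fails with probability smaller than any power of $n$. It shows that gross undersmoothing requires two very large errors at neighboring design points.

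\section{Introduction}

The large sample distribution of the local polynomial estimator is well understood when its bandwidth is nonstochastic; see Fan (1992) for independent and identically distributed (IID) data and Masry and Fan (1997) for mixing processes. Let $\hat m_\nu(x;h)$ be the estimator of the $\nu$th derivative of a regression $m$. Following work of Boente and Fraiman (1995) and Ziegler (2004) on local constant fits, Martins-Filho and Saraiva (2012) showed under strong mixing that the normal limit survives when $h_n$ is replaced by a stochastic bandwidth with $\hat h_n/h_n\stackrel{p}{\to}1$.

A bandwidth is selected, however, in order to make the mean squared error (MSE) small. Accordingly, the simulations of Martins-Filho and Saraiva report the ratio
\begin{equation}\label{ratio}
\RR(x)=\frac{E\{\hat m_\nu(x;\hat h_n)-m^{(\nu)}(x)\}^2}{E\{\hat m_\nu(x;h_n)-m^{(\nu)}(x)\}^2},
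\end{equation}
where $h_n$ is the asymptotically optimal bandwidth for the regression. With cross-validation and $\nu=1$ their ratios reach $2.7$. Equivalence in probability does not say whether (\ref{ratio}) tends to one. That depends on how often the selected bandwidth is far too small, on the scale of negative powers of $n$.

Earlier work on cross-validation leaves this question open. H\"ardle and Marron (1985) search over $[n^{-1+\eta},n^{-\eta}]$, assume moments of all orders, and prove for the Nadaraya--Watson estimator that
\[
\mathrm{ISE}(\hat h_n)\big/\inf_h\mathrm{ISE}(h)\to1\quad\mbox{almost surely},
\]
where ISE is a weighted integrated squared error. H\"ardle and Vieu (1992) treat mixing data. H\"ardle, Hall and Marron (1988), Xia and Li (2002) and Li and Racine (2004) give rates and limit laws for $\hat h_n$. None of these modes of convergence controls expectations. The risk bounds of Kneip (1994) and Baraud (2000) do, but they concern independent errors and the average error of the fitted values. Antwi Boasiako and Staudenmayer (2022) study derivatives estimated with the amount of smoothing that is optimal for the regression, which is nonstochastic. Occasional severe undersmoothing has been examined by Hall and Marron (1991) and Wahba and Wang (1995), and the effect of outliers by Leung (2005). We know of no earlier sharp condition for $\RR(x)\to1$.

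In this paper we find the critical number of moments for $\RR(x)\to1$. We assume a smooth regression, a positive continuous design density on $[0,1]$ and mixing coefficients that decay faster than every power, and we let the search reach down to $n^{-\kappa}$. For the local linear estimator the critical orders have the following limits as $\kappa\uparrow1$.

\begin{center}
\begin{tabular}{lcc}\hline
Class of processes & Regression & First derivative\\ \hline
IID observations & $2$ & $17/5$\\
Strictly exogenous regressors & $2$ & $24/5$\\
General mixing & $(14+4\sqrt6)/5\approx4.76$ & $(22+8\sqrt6)/5\approx8.32$\\ \hline
\end{tabular}
\end{center}

\noindent A bounded conditional moment of higher order than the entry gives $\RR(x)\to1$ for every $\kappa<1$. For any order strictly between two and the entry, $\RR(x)$ is unbounded for some process in the class when $\kappa$ is close to one. Serial dependence, which has no effect on the limit distribution, thus has a large effect on the conditions for convergence of the risk. The effect is not monotone in the strength of dependence, as we show for autoregressive errors in Section 4. We also show that with IID Student errors and a sufficiently uneven design, generalized cross-validation can lose the optimal rate for the regression where ordinary cross-validation attains the optimal constant.

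All of this rests on one expansion, Theorem \ref{expansion}. Outside an event of probability smaller than any power of $n$, the criterion equals its usual deterministic approximation plus an explicit quadratic form in the few errors of size nearly $\sqrt n$ or more. Two such errors at neighboring design points predict each other, and so reward a very small bandwidth. This is a rare-event version of the effect of positively correlated errors described by Hart (1991). That rare events are produced by the least sufficient number of large jumps is a familiar principle for heavy-tailed sums (Rhee, Blanchet and Zwart, 2019).

\section{Preliminary Results and Assumptions}

Put $m(x)=E(Y_t|X_t=x)$, $\epsilon_t=Y_t-m(X_t)$ and $\sigma^2(x)=E(\epsilon_t^2|X_t=x)$. Fix an odd degree $p$ and $\nu\in\{0,\ldots,p\}$, and let $r=p+1$. Write $\pp(z)=(1,z,\ldots,z^p)'$ and $\kk(z)=K(z)\pp(z)$, and let $\iota_0,\ldots,\iota_p$ be the unit vectors. With $z_t=(X_t-x)/h$,
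\[
S_n(x;h)=\frac1{nh}\sum_{t=1}^n\kk(z_t)\pp(z_t)',\qquad
\hat m_\nu(x;h)=\frac{\nu!}{h^\nu}\,\iota_\nu'S_n(x;h)^{-1}\frac1{nh}\sum_{t=1}^n\kk(z_t)Y_t .
\]
We set the estimator to zero if the smallest eigenvalue of $S_n$ is below $1/n$. Without some such convention the MSE can be infinite even for nonstochastic $h$ (Seifert and Gasser, 1996). Let $\hat m_{0,-t}$ be computed with observation $t$ omitted from both sums, and define
\[
CV(h)=\sum_{t=1}^n\{Y_t-\hat m_{0,-t}(X_t;h)\}^2,\qquad \HH=[a_n,b_n]=[n^{-\kappa},n^{-\kappa_0}],
\]
where $0<\kappa_0<1/(2r+1)<\kappa<1$. The bandwidth $\hat h_n$ is any measurable element of $\HH$ that minimizes $CV$ whenever the minimum is attained. The following assumptions are in force throughout.

\medskip
\noindent\textbf{A1.} $\{(Y_t,X_t)\}$ is strictly stationary, and its strong mixing coefficients satisfy $\alpha(l)=O(l^{-a})$ for every $a>0$.

\noindent\textbf{A2.} $X_t$ takes values in $[0,1]$, where its density $f$ is continuous and positive. The densities of $(X_0,X_l)$, $l\ge1$, exist and are uniformly bounded.

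\noindent\textbf{A3.} $K$ is a symmetric density that vanishes outside $[-1,1]$, and $K\le K(0)$. It is Lipschitz on $\mathbb R$ and its derivative has bounded variation.

\noindent\textbf{A4.} $m$ has $r$ continuous derivatives on $[0,1]$, and $m^{(r)}$ is not identically zero.

\noindent\textbf{A5.} $\inf_x\sigma^2(x)>0$, and $\sup_xE(|\epsilon_t|^\delta|X_t=x)<\infty$ for some $\delta>2$.

\medskip
Stable ARMA processes with absolutely continuous IID innovations of finite variance mix geometrically (Mokkadem, 1988), so they have the rate in A1. The Epanechnikov, biweight and triangular kernels satisfy A3.

Let $S=\int\kk\pp'$ and $Q=\iota_0'S^{-1}\pp$. The equivalent kernel is $K_*=QK$, and
\begin{equation}\label{RK}
R:=\int K_*^2<K(0)\int Q^2K=K(0)Q(0)=K_*(0).
\end{equation}
The bandwidth that minimizes the asymptotic mean integrated squared error, weighted by $f$, is
\[
h_n=\Big(\frac{V}{2rBn}\Big)^{1/(2r+1)},\qquad V=R\int_0^1\sigma^2,\qquad B=\Big(\frac1{r!}\int z^rK_*(z)dz\Big)^2\int_0^1(m^{(r)})^2f .
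\]
Here $B>0$. Indeed, $-\int z^rK_*$ is the value at zero of the monic orthogonal polynomial of degree $r$ for $K$, which is even and has simple roots.

Let $\bar S(u;h)=ES_n(u;h)$. Its eigenvalues are bounded away from zero and infinity for $u\in[0,1]$ and small $h$. Define
\begin{align*}
\KK(u,v)&=\iota_0'\bar S(u;h)^{-1}\kk((v-u)/h),\qquad
\Gamma_h(v,v')=\frac1h\int_0^1\KK(u,v)\KK(u,v')f(u)du,\\
\Lambda_h(v,v')&=\Gamma_h(v,v')-\KK(v,v')-\KK(v',v).
\end{align*}
These functions are bounded and vanish when their arguments are more than $2h$ apart. Since $\KK(v,v)\ge c$ and $\KK(\cdot,v)$ has Lipschitz constant $C/h$, we have $\Gamma_h(v,v)\ge c$. Here and below $c$ and $C$ are positive constants that may change from line to line. Uniformly for $v\in[2h,1-2h]$, with $z=(v'-v)/h$,
\begin{equation}\label{interior}
\Gamma_h(v,v)=\frac{R}{f(v)}+o(1),\qquad \Lambda_h(v,v')=\frac{(K_**K_*)(z)-2K_*(z)}{f(v)}+o(1).
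\end{equation}
The remainders vanish if $f\equiv1$.

A sequence of events is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. As in Erd\H os, Knowles and Yau (2013), $U\prec U'$, or $U=O_\prec(U')$, means that $\{|U|>n^\eta U'\}$ is negligible for every $\eta>0$. Fix $0<\gamma<1/2-1/\delta$ and put
\[
M=n^{1/2-\gamma},\quad \OO=\{t\le n:|\epsilon_t|>M\},\quad e_t=\epsilon_t\one(t\notin\OO),\quad N=1+|\OO|,\quad W=n+\sum_{t\in\OO}\epsilon_t^2 .
\]
We call the observations in $\OO$ \emph{outliers}. With $\pi_n=nM^{-\delta}=n^{1-\delta/2+\gamma\delta}$, a negative power of $n$, A5 gives
\begin{equation}\label{trunc}
P(\OO\ne\emptyset)\le C\pi_n,\qquad |E(e_t|X_t)|\le CM^{1-\delta}\le CM/n .
\end{equation}

\begin{lemma}\label{sums}
(a) If $\zeta_t=\zeta_n(X_t,Y_t)$, $|\zeta_t|\le b$ and $E\zeta_t^2\le v$, then $\sum_t(\zeta_t-E\zeta_t)\prec\sqrt{nv}+b$.

(b) Let $L$ be a nonrandom function on $[0,1]^2$ with $|L|\le C$ and $L(u,v)=0$ for $|u-v|>h$, where $1/(2n)\le h\le1$. Suppose that $L$ is constant on the cells of a product grid with at most $n^C$ cells, or has Lipschitz constant at most $n^C$. Then
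\[
\sum_{i\ne j}L(X_i,X_j)e_ie_j\prec n\big(n^{-\gamma}+h^{(1-2/\delta)/4}\big).
\]
In both parts the probability bounds are uniform over the functions described.
\end{lemma}

\begin{lemma}\label{variation}
We have $N\prec1$, and $\sum_te_t^2\le Cn$ outside a negligible event. Simultaneously for all intervals $J$,
\begin{equation}\label{counts}
\#\{t:X_t\in J\}-n\int_Jf\prec1+\sqrt{n|J|}.
\end{equation}
Simultaneously for all families of disjoint intervals $J_k$, $\sum_k\big(\sum_{X_t\in J_k}\epsilon_t\big)^2\prec W$.
\end{lemma}

For the estimator at a point $x$ define
\[
\Delta(h)=\sqrt{nh^{2\nu+1}}\{\hat m_\nu(x;h)-m^{(\nu)}(x)\},\qquad T(g)=\max_{t\le n}\frac{\epsilon_t^2\one(|X_t-x|\le g)}{ng}.
\]

\begin{lemma}\label{local}
The following hold uniformly in $x\in[0,1]$ and in nonrandom $g\in[a_n,2b_n]$.

(a) $\|T(g)\|_{\delta/2}\le C(ng)^{2/\delta-1}$, and $\Delta(h)^2\prec nh^{2r+1}+1+T(g)$ simultaneously for $h\in[g/2,g]$.

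(b) Let $g\le h_n$, $\eta_n\to0$ and $P(F_n)=O(n^{-c})$. Then $c\le E\Delta(g)^2\le C$ for large $n$, and
\[
E\sup_{|h/g-1|\le\eta_n}|\Delta(h)-\Delta(g)|^2\to0,\qquad E\,\Delta(g)^2\one(F_n)\to0 .
\]
\end{lemma}

\section{Main Results}

The outliers enter the criterion through the quadratic form
\[
G(h)=\sum_{i\in\OO}\Gamma_h(X_i,X_i)\epsilon_i^2+\sum_{i,j\in\OO,\ i\ne j}\Lambda_h(X_i,X_j)\epsilon_i\epsilon_j .
\]

\begin{theorem}\label{expansion}
Under A1--A5 there are events $\Omega_n$ with negligible complements and numbers $\eta_n\to0$ such that on $\Omega_n$, for all $h\in\HH$,
\begin{equation}\label{exp}
\Big|CV(h)-\sum_{t=1}^n\epsilon_t^2-nBh^{2r}-\frac{nV+G(h)}{nh}\Big|\le\eta_n\Big(nh^{2r}+\frac W{nh}\Big).
\end{equation}
The inequality remains true on $\Omega_n$ if the responses $Y_t$, $t\in\OO$, are replaced by arbitrary numbers, with $\OO$ held fixed and $\epsilon_t$, $G$ and $W$ changed accordingly.
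\end{theorem}

\begin{corollary}\label{location}
Under A1--A5, $\hat h_n/h_n\stackrel p\to1$ and $\Delta(\hat h_n)-\Delta(h_n)=o_p(1)$. Moreover, let $\beta>1/(2r+1)$. Outside a negligible event, $\hat h_n\le n^{-\beta}$ implies that $|X_i-X_j|\le2\hat h_n$ for two distinct $i,j\in\OO$.
\end{corollary}

Thus the condition that Martins-Filho and Saraiva (2012) impose on the stochastic bandwidth holds for every $\delta>2$. The MSE is more demanding. Put
\[
\lambda=(2\nu+1)\Big(\kappa-\frac1{2r+1}\Big),\qquad\theta=\lambda-\kappa .
\]
Passing from $h_n$ to $a_n$ multiplies the variance by a factor of order $n^\lambda$, and two given design points lie within $a_n$ of each other with probability $O(n^{-\kappa})$. Note that $\theta<0$ when $\nu=0$.

\begin{theorem}\label{sufficient}
Suppose that A1--A5 and one of the following conditions hold.
\begin{enumerate}
\item[(a)] The pairs $(Y_t,X_t)$ are IID, and $\delta>2+\theta$.
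\item[(b)] The regressors are strictly exogenous, in the sense that $\epsilon_t=\sigma(X_t)u_t$ with $\{u_t\}$ independent of $\{X_t\}$; the densities of $(X_i,X_j,X_k)$, $i<j<k$, are uniformly bounded; and $\delta>2+2\theta$.
\item[(c)] $(\delta-2)(\delta-2\kappa)>2\lambda\delta$.
\end{enumerate}
Then, uniformly in $x\in[0,1]$,
\begin{equation}\label{equiv}
nh_n^{2\nu+1}E\{\hat m_\nu(x;\hat h_n)-\hat m_\nu(x;h_n)\}^2\to0\qquad\mbox{and}\qquad\RR(x)\to1 .
\end{equation}
\end{theorem}

By uniformity, the ratio of mean integrated squared errors also tends to one. None of the three thresholds can be lowered, and in the IID case the failure occurs for every error law with too few moments.

\begin{theorem}\label{sharp}
Let A3 and A4 hold, and fix $x\in(0,1)$.
\begin{enumerate}
\item[(a)] Let the observations be IID and satisfy A2 and A5, with $\epsilon_t$ independent of $X_t$. If $E|\epsilon_t|^d=\infty$ for some $d\in(2,2+\theta)$, then $\limsup_n\RR(x)=\infty$. If $\epsilon_t$ has Student's distribution with $\tau>2$ degrees of freedom, then
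\[
P(\hat h_n\le n^{-\beta})=n^{2-\tau-\beta+o(1)}\qquad\mbox{for }1/(2r+1)<\beta<\kappa,
\]
and $\RR(x)=n^{2+\theta-\tau+o(1)}$ when $\tau<2+\theta$.
\item[(b)] If $2<\delta<2+2\theta$, there is a process satisfying A1--A5, with IID uniform regressors and MA(1) errors independent of them, for which $\RR(x)\to\infty$.
\item[(c)] If $\delta>2$ and $(\delta-2)(\delta-2\kappa)<2\lambda\delta$, there is a $4$-dependent process satisfying A1--A5 for which $\limsup_n\RR(x)=\infty$.
\end{enumerate}
\end{theorem}

For $p=\nu=1$ we have $\theta=2\kappa-3/5$. In the setting of part (a) the two theorems therefore say that $\RR(x)\to1$ for every $\kappa\in(1/5,1)$ \emph{if and only if} $E|\epsilon_t|^d<\infty$ for all $d\in(2,17/5)$. For Student errors with $2<\tau<1+2\kappa$, the MSE of the cross-validated slope even tends to infinity, although Corollary \ref{location} applies.

The expansion also covers variants of the criterion. Generalized cross-validation minimizes
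\[
GCV(h)=\sum_{t=1}^n\{Y_t-\hat m_0(X_t;h)\}^2\Big/(1-n^{-1}\mathrm{tr}\,H_h)^2
\]
over $\HH$, where $H_h$ is the smoother matrix. Andrews (1991) showed that it can fail under heteroskedasticity. In part (a) below the errors are homoskedastic, but a single outlier at a point of high leverage has a similar effect.

\begin{theorem}\label{variants}
Assume A1--A5.
\begin{enumerate}
\item[(a)] Let the observations be IID, with Student errors on $\tau>2$ degrees of freedom independent of $X_t$, and suppose $\min f<1-R/(2K_*(0))$. Let $\hat h_n$ minimize $GCV$. Then (\ref{equiv}) holds if $\tau>2+2\lambda$, and $\inf_x\RR(x)\to\infty$ if $\tau<2+2\lambda$.
\item[(b)] Let $1/\delta<\beta<1/2$. Let $\hat h_n$ minimize $CV$ computed from the clipped responses $\max\{-n^\beta,\min(Y_t,n^\beta)\}$, while $\hat m_\nu$ uses the original responses. Then (\ref{equiv}) holds for every $\nu\le p$ and every $\kappa<1$.
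\end{enumerate}
\end{theorem}

For $p=1$ and the Epanechnikov kernel, the design condition in (a) is $\min f<3/5$. The threshold for the regression itself then tends to $18/5$ as $\kappa\uparrow1$, against $2$ for ordinary cross-validation.

\section{Autoregressive Errors}

The Monte Carlo study of Martins-Filho and Saraiva (2012) uses local linear fits, IID regressors and Gaussian AR(1) errors with $\rho=0,\ 0.5,\ 0.9$. For their uniform design, and with the conventions of Section 2, Theorem \ref{sufficient}(b) shows that the MSE ratios for cross-validation tend to one. Their beta design is outside A2. We report no new simulations. Instead we determine how heavy the tails of the innovations may be.

Let $\rho_-\approx0.395$ and $\rho_+\approx0.742$ be the roots in $(0,1)$ of $3\rho(1-\rho^2)=1$, and put
\[
\tau(\rho)=\begin{cases}17/5,&0\le\rho<\rho_-,\\ 24/5,&\rho_-<\rho<\rho_+,\\ 14/5,&\rho_+<\rho<1.\end{cases}
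\]

\begin{theorem}\label{ar}
Let $p=\nu=1$, $K(z)=\frac34(1-z^2)_+$ and $x\in(0,1)$, and let A4 hold. Let the $X_t$ be IID uniform on $[0,1]$ and $\epsilon_t=\rho\epsilon_{t-1}+U_t$ be stationary, where $\rho\in[0,1)\setminus\{\rho_-,\rho_+\}$ and the $U_t$ are IID Student variables on $\tau>2$ degrees of freedom, independent of $\{X_t\}$. If $\tau\ge\tau(\rho)$, the cross-validated bandwidth gives $\RR(x)\to1$ for every $\kappa\in(1/5,1)$. If $\tau<\tau(\rho)$, then $\RR(x)\to\infty$ for all $\kappa$ sufficiently close to one.
\end{theorem}

The three values of $\rho$ in that study lie in three different regimes. When $\rho$ is small, the dominant cause of failure is a pair of large innovations. When $\rho$ is moderate, one large innovation produces two consecutive errors that suffice. When $\rho$ is large, the many later errors produced by the same innovation outweigh any single pair, unless the sample ends first. Strong persistence therefore requires fewer moments than independence.

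\section{Final Remarks}

Under A1--A5, a cross-validated bandwidth may be treated as nonstochastic in distributional approximations whenever the errors have more than two moments. The same step in an MSE calculation is justified above the thresholds of Theorem \ref{sufficient}, and can be wrong by a power of $n$ below them. Two remedies follow from the results. Clipping the responses during selection removes the additional moment requirement. For IID data or exogenous regressors it is also enough to keep $\theta\le0$, which for the local linear slope means searching no lower than $n^{-3/10}$.

Our mixing and design conditions are stronger than those of Martins-Filho and Saraiva (2012). We have not determined the thresholds for a fixed polynomial mixing rate, the cases of equality at a fixed $\kappa$, or the cases $\rho=\rho_\pm$.

\section*{Appendix 1: Proofs}

We use two standard facts. First, if bounded variables $\zeta_1,\ldots,\zeta_k$ depend on successive stretches of time separated by at least $\ell$, then
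\begin{equation}\label{decouple}
\Big|E\prod\zeta_j-\prod E\zeta_j\Big|\le4k\,\alpha(\ell)\prod\|\zeta_j\|_\infty .
\end{equation}
This follows by iterating the covariance inequality for bounded variables; see Doukhan (1994) for that inequality and Davydov's. Second, $\sup_h|\Delta(h)|\le n^C(1+\max_t|Y_t|)$ by our eigenvalue convention. Since $\delta>2$, H\"older's inequality shows that negligible events contribute $O(n^{-D})$ to every second moment below. For the same reason a bound $0\le U\prec U'$ yields $EU\le n^\eta EU'+O(n^{-D})$ whenever $\|U\|_{\delta/2}\le n^C$.

\pf{Lemma \ref{sums}}
Let $k$ be even and $\ell=\lceil n^\eta\rceil$. By Markov's inequality it suffices to bound the $L^k$ norm by $C\ell^2$ times the stated quantity, for all $k$ and $\eta$.

(a) Split the sum into $\ell$ arithmetic progressions of step $\ell$. By (\ref{decouple}), the $k$th moment of each part differs from its value under independence by at most $Cn^kb^k\alpha(\ell)\le Cb^k$. By Rosenthal's inequality that value is at most $C(\sqrt{nv}+b)^k$. Minkowski's inequality completes the argument.

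(b) A Lipschitz $L$ can be replaced by a step function on a polynomially fine grid, at the cost of $O(1)$ in the sum and a constant factor in $h$. So let $L$ be a step function. Each term in the expansion of the $k$th moment has $2k$ time indices. Order them, with multiplicity, and cut at every gap longer than $\ell$. This gives clusters of sizes $d_1,\ldots,d_q$, with $\sum d_c=2k$. At most $Cn^q\ell^{2k}$ terms have given cluster sizes. Each term is a sum of polynomially many products of functions of single observations. Hence, by (\ref{decouple}) and A1, we may treat the clusters as independent, with total error $O(1)$.

In a cluster of size one, replace $e_t$ by $E(e_t|X_t)$, which is at most $CM/n$ in absolute value. In a cluster of size $d\ge2$ the product of the $e_t$ has $L^{\delta/2}$ norm at most $CM^{d-2}$. In both cases $n$ times the norm is at most $Cn^{d/2-\gamma|d-2|}$.

Next, regard the clusters as vertices and the $k$ factors $L$ as edges. Consider the probability that all edges of a connected component have $|X_i-X_j|\le h$. If the component has $v\ge2$ vertices, removing the leaves of a spanning tree one at a time bounds this probability by $Ch^{v-1}$. If it has one vertex, it has a loop with $i\ne j$, and A2 gives the bound $Ch$. So all factors $L$ are nonzero with probability at most $Ch^{q/2}$. By H\"older's inequality the terms with the given cluster sizes contribute at most
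\[
C\ell^{2k}\,n^{k}\,n^{-\gamma\sum_c|d_c-2|}\,h^{(1-2/\delta)q/2}.
\]
If $q\le k/2$, then $\sum|d_c-2|\ge2k-2q\ge k$. If $q>k/2$, the last factor is at most $h^{(1-2/\delta)k/4}$.
\epf

\pf{Lemma \ref{variation}}
The first two claims follow from Lemma \ref{sums}(a), applied to $\one(|\epsilon_t|>M)$ and to $e_t^2$. So does (\ref{counts}) for intervals with endpoints in $n^{-1}\mathbb Z$, and monotonicity extends it to all intervals.

Write $e(J)=\sum_{X_t\in J}e_t$. For each of the $O(\log n)$ dyadic partitions of $[0,1]$ with mesh at least $1/(2n)$, Lemma \ref{sums}(b) and $\sum e_t^2\prec n$ give $\sum_Je(J)^2\prec n$. Each $J_k$ is a disjoint union of $O(\log n)$ cells of these partitions and at most two pieces of length at most $1/n$. By (\ref{counts}), the pieces contain $O_\prec(1)$ observations. Different $J_k$ use different cells and different observations. The Cauchy--Schwarz inequality therefore gives $\sum_ke(J_k)^2\prec n$. The corresponding sum for the outliers is at most $N\sum_{\OO}\epsilon_t^2$.
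\epf

\medskip
We record a consequence of (\ref{counts}). Let $\mathrm{rem}(u,v)=m(v)-\sum_{j\le p}m^{(j)}(u)(v-u)^j/j!$ and
\[
\beta_n(u;h)=\frac1{nh}\sum_t\kk\Big(\frac{X_t-u}h\Big)\mathrm{rem}(u,X_t),\qquad
\zeta_n(u;h)=\frac1{nh}\sum_t\kk\Big(\frac{X_t-u}h\Big)\epsilon_t ,
\]
and let $\bar\beta=E\beta_n$. For $|u-v|\le h$ the remainder is $O(h^r)$, its derivative in $v$ is $O(h^{r-1})$, and its derivative in $u$ is $-m^{(r)}(u)(v-u)^p/p!$. For a function of $u$ on an interval $I\subset[0,1]$ put $\|\phi\|_I=\sup_I|\phi|+h\,\mathrm{Lip}_I(\phi)$, and write $\varrho=(nh)^{-1/2}$. By A3, the summands of $S_n$ and $\beta_n$, and their derivatives in $u$, have bounded variation as functions of $X_t$. Summation by parts and (\ref{counts}) give, simultaneously for all $I$ and $h\in[a_n/2,2b_n]$,
\begin{equation}\label{design}
\|\bar S^{-1}\|_I\le C,\qquad\|\bar\beta\|_I\le Ch^r,\qquad\|S_n-\bar S\|_I+h^{-r}\|\beta_n-\bar\beta\|_I\prec\varrho .
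\end{equation}
Since $\varrho=O(n^{-(1-\kappa)/2})$, the eigenvalue convention is used only on a negligible event.

\pf{Lemma \ref{local}}
Put $Z(h)=\sqrt{nh}\,\zeta_n(x;h)$. Outside a negligible event,
\begin{equation}\label{Delta}
\Delta(h)=\nu!\,\iota_\nu'S_n(x;h)^{-1}\{Z(h)+\sqrt{nh}\,\beta_n(x;h)\}.
\end{equation}

(a) Bounding the maximum by a sum gives $ET(g)^{\delta/2}\le C(ng)^{1-\delta/2}$. Let $Z^\circ(h)$ be the part of $Z(h)$ that comes from errors with $|\epsilon_t|\le\sqrt{ng}$. Its mean is $O(1)$, so Lemma \ref{sums}(a), on a polynomially fine grid of bandwidths, gives
\begin{equation}\label{Zcirc}
\sup_{g/2\le h\le g}|Z^\circ(h)|\prec1 .
\end{equation}
The number of $t$ with $|X_t-x|\le g$ and $|\epsilon_t|>\sqrt{ng}$ has bounded mean, so it is $O_\prec(1)$ by the same lemma. Hence $|Z(h)|^2\prec1+T(g)$, and (\ref{design}) and (\ref{Delta}) give the claim.

(b) Let $\chi$ be bounded and vanish outside $[-1,1]$, and put $\chi_t=\chi((X_t-x)/h)\epsilon_t$. H\"older's inequality with A2 and A5, and Davydov's inequality, give
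\[
|\mathrm{Cov}(\chi_0,\chi_l)|\le C\min\{h^{2-2/\delta},\alpha(l)^{1-2/\delta}\}.
\]
By A1 the sum over $l\ge1$ is $o(h)$. Thus $E|Z(h)|^2\le C$, and the eigenvalues of $\mathrm{Var}\,Z(h)$ are bounded away from zero. By (\ref{design}), replacing $S_n$ and $\beta_n$ by their means changes $\Delta(g)$ by $o(1)$ in $L^2$. This proves the bounds on $E\Delta(g)^2$.

For the supremum we differentiate in the bandwidth, as Martins-Filho and Saraiva (2012) do. The variable $hZ'(h)$ has the form of $Z(h)$, with $-\kk(z)/2-z\,d\kk(z)/dz$ in place of $\kk(z)$. So $E|hZ'(h)|^2\le C$, and the Cauchy--Schwarz inequality gives $E\sup|Z(h)-Z(g)|^2\le C\eta_n^2$. Outside a negligible event, $S_n^{-1}$ and $h^{-r}\beta_n$ are bounded and have bounded derivatives in $\log h$, by (\ref{counts}) and (\ref{design}). The first limit follows from (\ref{Delta}). The second follows from (a), which gives $E\Delta(g)^2\one(F_n)\le Cn^\eta P(F_n)^{1-2/\delta}+o(1)$.
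\epf

\pf{Theorem \ref{expansion}}
Put $A=nh^{2r}+W/(nh)$. All bounds below hold simultaneously for $h\in\HH$.

\emph{Step 1: removing the random weights.} The leave-one-out matrix at $X_t$ is $S_n^-(X_t)$, where $S_n^-=S_n-K(0)\iota_0\iota_0'/(nh)$, and $S_n^-$ also satisfies (\ref{design}). Since the fit reproduces polynomials of degree $p$,
\[
\hat m_{0,-t}(X_t;h)-m(X_t)=\hat\phi(X_t)-d_t,
\]
where
\[
\hat\phi=\iota_0'(S_n^-)^{-1}(\beta_n+\zeta_n),\qquad d_t=\frac{K(0)\,\iota_0'S_n^-(X_t)^{-1}\iota_0}{nh}\,\epsilon_t .
\]
Let $\phi=\iota_0'\bar S^{-1}(\bar\beta+\zeta_n)$. Divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I$ and put $[\psi]^2=nh\sum_I\|\psi\|_I^2$. Let $D_I$ be the supremum of $|\sum_{X_t\in J}\epsilon_t|$ over intervals $J$ in the $h$-neighborhood of $I$. These neighborhoods split into a bounded number of disjoint families, so $\sum_ID_I^2\prec W$ by Lemma \ref{variation}. Summation by parts and A3 give $\|\zeta_n\|_I\le CD_I/(nh)$. With (\ref{design}) this yields
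\[
[\phi]\prec A^{1/2},\qquad[\hat\phi-\phi]\prec\varrho A^{1/2}.
\]
Summation by parts also gives, simultaneously for all Lipschitz functions $\psi$, random or not,
\[
\Big|\sum_t\epsilon_t\psi(X_t)\Big|\le C\sum_ID_I\|\psi\|_I\prec A^{1/2}[\psi],\qquad
\sum_t\psi(X_t)^2-n\int\psi^2f\prec\varrho[\psi]^2 ,
\]
and clearly $n\int\psi^2f\le C[\psi]^2$. Finally $\sum d_t^2\prec\varrho^2A$, and $\sum\epsilon_td_t=(nh)^{-1}\sum\KK(X_t,X_t)\epsilon_t^2+O_\prec(\varrho A)$. Expanding the squares in $CV$ therefore gives
\begin{equation}\label{step1}
CV(h)-\sum_t\epsilon_t^2=n\int\phi^2f-2\sum_t\epsilon_t\phi(X_t)+\frac2{nh}\sum_t\KK(X_t,X_t)\epsilon_t^2+O_\prec(\varrho A).
\end{equation}
Now $\phi(u)=q_h(u)+(nh)^{-1}\sum_j\KK(u,X_j)\epsilon_j$, where $q_h=\iota_0'\bar S^{-1}\bar\beta$. Up to its remainder, the right side of (\ref{step1}) equals
\begin{equation}\label{four}
n\int q_h^2f+\sum_tc_h(X_t)\epsilon_t+\frac1{nh}\sum_t\Gamma_h(X_t,X_t)\epsilon_t^2+\frac1{nh}\sum_{i\ne j}\Lambda_h(X_i,X_j)\epsilon_i\epsilon_j ,
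\end{equation}
where $c_h(v)=2h^{-1}\int q_h(u)\KK(u,v)f(u)du-2q_h(v)=O(h^r)$.

\emph{Step 2: separating the outliers.} The functions $c_h$, $\Gamma_h$ and $\Lambda_h$ are nonrandom, and are Lipschitz in $h$ and in their arguments with constants polynomial in $n$. So Lemma \ref{sums}, applied on polynomially fine grids, holds simultaneously over their parameters. We treat the four terms of (\ref{four}) in turn.

On $[h,1-h]$ we have $h^{-r}q_h=m^{(r)}\int z^rK_*/r!+o(1)$ uniformly, and elsewhere $q_h=O(h^r)$. The first term is thus $nBh^{2r}(1+o(1))$.

By Lemma \ref{sums}(a), (\ref{trunc}) and $N\prec1$, the second term is $O_\prec(h^r\sqrt W)$, and $h^r\sqrt W\le\sqrt hA$.

In the third term, $\sum_t\Gamma_h(X_t,X_t)e_t^2$ has mean $nV+o(n)$ by (\ref{interior}), and differs from its mean by $O_\prec(M\sqrt n)$.

In the fourth sum, the pairs with no outlier contribute $O_\prec(n^{1-c})$ by Lemma \ref{sums}(b), because $h\le n^{-\kappa_0}$. Lemma \ref{sums}(a) and (\ref{trunc}) give $\sup_v|\sum_j\Lambda_h(v,X_j)e_j|\prec\sqrt{nh}+M$. So the pairs with exactly one outlier contribute $O_\prec(\sqrt W(\sqrt{nh}+M))=O_\prec(n^{-c}W)$.

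What is left of the last two terms is $G(h)/(nh)$. Every remainder is either a nonrandom $o(1)$ multiple of $A$ or is $O_\prec(n^{-c}A)$ for a fixed $c>0$. This proves (\ref{exp}). The exceptional events depend only on the $X_t$, the $e_t$ and $|\OO|$, and the values $\epsilon_t$, $t\in\OO$, entered only through deterministic inequalities. This proves the last assertion.
\epf

\pf{Corollary \ref{location}}
On $\Omega_n\cap\{\OO=\emptyset\}$ we have $CV(h)-\sum\epsilon_t^2=(1+o(1))(nBh^{2r}+V/h)$ uniformly. After division by its minimum, the last factor is a fixed function of $h/h_n$, with a unique minimum at one and infinite limits at zero and infinity. Hence, for some nonrandom $\eta_n'\to0$,
\begin{equation}\label{near}
|\hat h_n/h_n-1|\le\eta_n'\quad\mbox{on }\Omega_n\cap\{\OO=\emptyset\}.
\end{equation}
Together with (\ref{trunc}) and Lemma \ref{local}(b), this gives the first two claims.

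We next prove two bounds on $\Omega_n$, using $|nV+G(h)|\le CNW$. Let $\tilde h=(NW/n^2)^{1/(2r+1)}$, which exceeds $a_n$. If $\hat h_n>\tilde h$, then $\tilde h\in\HH$, and $CV(\hat h_n)\le CV(\tilde h)$ gives $\hat h_n^{2r}\le C\tilde h^{2r}$. In either case
\begin{equation}\label{above}
(\hat h_n/h_n)^{2r+1}\le CNW/n .
\end{equation}
Now fix any $c_1>0$. If $nV+G(\hat h_n)\ge c_1W$, then $CV(\hat h_n)\le CV(h_n)$ gives $c_1W/(2n\hat h_n)\le CNW/(nh_n)$ for large $n$. That is,
\begin{equation}\label{below}
nV+G(\hat h_n)\ge c_1W\quad\Longrightarrow\quad h_n/\hat h_n\le CN .
\end{equation}
If no two outliers have regressors within $2h$ of each other, then $G(h)\ge c\sum_\OO\epsilon_t^2$, so $nV+G(h)\ge c_1W$ for small $c_1$. Since $N\prec1$, the last claim follows.
\epf

\pf{Theorem \ref{sufficient}}
Let $\LL=(h_n/\hat h_n)^{2\nu+1}\Delta(\hat h_n)^2$, so that $\RR(x)=E\LL/E\Delta(h_n)^2$. By (\ref{near}) and Lemma \ref{local}(b), it suffices to show that $E\LL\one(\OO\ne\emptyset)\to0$.

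Let $g$ range over the $O(\log n)$ numbers $2^ka_n\le2b_n$, $k\ge1$, and put
\[
A_g=\{nV+G(h)<c_1W\mbox{ for some }h\in[g/2,g]\}.
\]
For small $c_1$, $A_g$ requires two outliers with regressors within $2g$ of each other. Lemma \ref{local}(a), (\ref{above}) and (\ref{below}) give
\[
\LL\prec\frac Wn+\sum_g(1+T(g))\big\{1+(h_n/g)^{2\nu+1}\one(A_g)\big\}.
\]
Now $E(W/n)\one(\OO\ne\emptyset)\le C\pi_n+CM^{2-\delta}\le C\pi_n$, and $E(1+T(g))\one(\OO\ne\emptyset)\le C\pi_n^{1-2/\delta}$. So for every $\eta>0$,
\begin{equation}\label{master}
E\LL\one(\OO\ne\emptyset)\le o(1)+n^\eta\max_g\,(h_n/g)^{2\nu+1}I_g,\qquad I_g=E(1+T(g))\one(A_g).
\end{equation}
In cases (a) and (b) we use
\begin{equation}\label{pairs}
(1+T(g))\one(A_g)\le\sum_{i\ne j}\one(i,j\in\OO,\ |X_i-X_j|\le2g)\Big\{1+\sum_k\frac{\epsilon_k^2\one(|X_k-x|\le g)}{ng}\Big\}.
\end{equation}

(a) Fix $i\ne j$. The constant and the terms with $k\notin\{i,j\}$ have total expectation at most $CgM^{-2\delta}$. Those with $k\in\{i,j\}$ contribute at most $Cg^2M^{2-2\delta}/(ng)\le CgM^{-2\delta}$. Hence $I_g\le Cg\pi_n^2$.

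(b) Every outlier has $|u_t|>cM$. Let $N'$ be the number of $t$ with this property. Given $\{u_t\}$, the expectation of (\ref{pairs}) is at most $CgN'^2(1+n^{-1}\sum u_k^2)$. Lemma \ref{sums}(a) gives $N'\prec1$ and $\sum u_k^2\one(|u_k|\le cM)\prec n$. Thus
\[
N'^2\Big(1+\frac1n\sum_ku_k^2\Big)\prec\sum_k(1+u_k^2/n)\one(|u_k|>cM),
\]
and $I_g\le Cn^\eta g\pi_n$.

(c) By H\"older's inequality and Lemma \ref{local}(a),
\[
I_g\le C\pi_n+C(ng)^{2/\delta-1}\pi_n^{1-2/\delta}=C\pi_n+Cg^{2/\delta-1}M^{2-\delta}\le Cg^{2/\delta-1}\pi_n .
\]

In each case the resulting bound in (\ref{master}) is largest at the smallest $g$. Up to terms that vanish with $\gamma$ and $\eta$, its exponent of $n$ is, respectively,
\begin{equation}\label{exponents}
\theta+2-\delta,\qquad\theta+1-\delta/2,\qquad\lambda+\kappa(1-2/\delta)+1-\delta/2 .
\end{equation}
These are negative exactly under conditions (a), (b) and (c). Take $\gamma$ and $\eta$ small.
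\epf

\pf{Theorem \ref{sharp}}
\emph{Step 1: a condition for collapse.} Let $g\in\HH$ be nonrandom with $g=o(h_n)$. Suppose that $\Omega_n$ occurs, that $G(h)=G_0+o(W)$ uniformly on $[g,b_n]$, and that $nV+G_0\le-cW$. By (\ref{exp}), for $h\ge g$,
\[
CV(h)-\sum\epsilon_t^2\ge(1+o(1))\frac{nV+G_0}{nh}.
\]
The reverse inequality holds at $h=g$, since $ng^{2r}=o(1/g)$. The numerator is negative, and so
\begin{equation}\label{collapse}
\hat h_n\le g(1+o(1)).
\end{equation}
The $o(1)$ is nonrandom if the one in the hypothesis is.

The hypothesis $G(h)=G_0+o(W)$ holds in the following situation. Two outliers $i,j$ satisfy $|X_i-X_j|\le g/\log n$, every other pair of outliers has regressors more than $2b_n$ apart, and all outliers have regressors in $[2b_n,1-2b_n]$. By (\ref{interior}), with $\xi_t=\epsilon_t\one(t\in\OO)$, we may then take
\begin{equation}\label{G0}
G_0=R\sum_{t\le n}\frac{\xi_t^2}{f(X_t)}-2\{2K_*(0)-R\}\frac{\xi_i\xi_j}{f(X_i)}.
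\end{equation}
If $i,j$ are the only outliers and $\xi_i/\xi_j$ is close enough to one, then $G_0\le-c\xi_i^2$ by (\ref{RK}).

\emph{Step 2: planting large innovations.} Let the $X_t$ be IID and $\epsilon_t=\sum_{l\ge0}\psi_lU_{t-l}$. Here $\psi_0=1$, the $\psi_l$ decay geometrically, $\psi_l=0$ for $l<0$, and the $U_t$ are IID, centered and independent of $\{X_t\}$, with $E|U_t|^\delta<\infty$. Assume A1. Let $y\sim\sqrt n\log n$, fix a small $\eta_0>0$, and suppose $w=P(y\le U_t\le(1+\eta_0)y)\ge n^{-C}$.

A \emph{configuration} consists of a set $\Sigma\subset\{1,\ldots,n\}$ of size $k\in\{1,2\}$ and two distinct times $i,j\le n$ in $\Sigma\cup(\Sigma+1)$. Its event is
\[
E_\Sigma=\{y\le U_s\le(1+\eta_0)y\mbox{ for }s\in\Sigma,\ \ |X_i-X_j|\le g/\log n\}.
\]
Call it \emph{effective} if, on $E_\Sigma$, the expression (\ref{G0}) evaluated at $\xi_t=\sum_{s\in\Sigma}\psi_{t-s}U_s$ is at most $-cy^2$. We claim that if there are $L_n$ effective configurations with distinct sets $\Sigma$ of size $k$, then
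\begin{equation}\label{plant}
P(\hat h_n\le2g)\ge\frac{cL_nw^kg}{\log n},\qquad\mbox{and, taking }g=a_n,\qquad\inf_x\RR(x)\ge\frac{cL_nw^kn^\theta}{\log n}.
\end{equation}

To obtain a sample with law $P(\cdot|E_\Sigma)$, take an unconditioned sample and redraw $(X_i,X_j)$ and $(U_s)_{s\in\Sigma}$ from their conditional law. Let $\mathcal T$ be the set of $t\le n$ with $0\le t-s\le\log^2n$ for some $s\in\Sigma$. Outside an event $F_n$ of probability $O(n^{-c})$, uniformly over configurations and $x$, three things hold.
\begin{enumerate}
\item[(i)] In the original sample, $|\epsilon_t|\le M/2$ and $|U_t|\le M$ for $1\le t\le n$.
\item[(ii)] In each sample the $X_t$, $t\in\mathcal T$, are more than $2b_n$ away from $0$, $1$ and $x$, and from each other, except for the redrawn pair.
\item[(iii)] The new sample belongs to $\Omega_n$. (Here we use $P(E_\Sigma)\ge n^{-C}$.)
\end{enumerate}
Off $F_n$, the errors at times outside $\mathcal T$ change by less than any power of $n$. The new sample has $\OO\subset\mathcal T$, and $\epsilon_t\one(t\in\OO)=\sum_{s\in\Sigma}\psi_{t-s}U_s+O(M)$ on $\mathcal T$. Thus $W$ is of order $y^2$, $nV=o(y^2)$, and Step 1 gives (\ref{collapse}).

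By (ii), the values of $\Delta(h)$ in the two samples differ by $o(1)$, uniformly in $h$. For $g=a_n$, Lemma \ref{local}(b), applied to the original sample, therefore shows that the new sample has $E\,\Delta(\hat h_n)^2\one(F_n^c)\ge c$. Hence $E\,\LL\one(F_n^c)\ge cn^\lambda$. Finally, off $F_n$ the set $\Sigma$ is exactly the set of $s\in\{1,\ldots,n\}$ with $|U_s|>M$ in the new sample. So different configurations contribute on disjoint events. Since $P(E_\Sigma)\ge cw^kg/\log n$, summation proves (\ref{plant}).

\emph{Step 3: parts (a) and (b).} For IID errors take $\Sigma=\{i,j\}$. All these configurations are effective when $\eta_0$ is small, so $L_n\ge cn^2$. Let $E|\epsilon_t|^d=\infty$ and $d<d'<2+\theta$. Then $P(y\le|\epsilon_t|\le(1+\eta_0)y)\ge2y^{-d'}$ for arbitrarily large $y$; otherwise summation over geometric shells would make the $d$th moment finite. After changing the sign of $Y_t$ if necessary, $w\ge y^{-d'}$ along a sequence of such $y$. For the corresponding $n$, (\ref{plant}) gives $\RR(x)\ge n^{2+\theta-d'-o(1)}\to\infty$.

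For Student errors $w=n^{-\tau/2+o(1)}$ for all $n$. The two lower bounds follow from (\ref{plant}), with $g=n^{-\beta}/2$ for the first. Corollary \ref{location} gives $P(\hat h_n\le n^{-\beta})\le C\pi_n^2n^{-\beta}$, and (\ref{master}) gives $\RR(x)\le C+Cn^{\theta+\eta}\pi_n^2$. Letting $\delta\uparrow\tau$ and $\gamma,\eta\downarrow0$ yields the matching upper bounds.

For (b), let $\epsilon_t=U_t+U_{t-1}$ with Student innovations and $\delta<\tau<2+2\theta$. The configurations $\Sigma=\{s\}$, $(i,j)=(s,s+1)$, $s<n$, are effective. Hence $\RR(x)\ge n^{1+\theta-\tau/2-o(1)}\to\infty$.

\emph{Step 4: part (c).} The convex quadratic $(\delta-2)(\delta-2\kappa)-2\lambda\delta$ is negative at $\delta=4\kappa$, because $\lambda\ge\kappa-1/5$. Increasing $\delta$ only strengthens A5, so we may assume $\delta\ge4\kappa$. Take $\gamma<\kappa/\delta$, and let $[z_1,z_2]$ be a nondegenerate interval on which $\iota_\nu'S^{-1}\kk$ does not vanish. Put $y_k=\sqrt{n_k}\log n_k$ and $g_k=a_{n_k}$, where $n_1$ is large and $n_k$ grows so fast that $2^k+3y_{k-1}\le\log n_k$.

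Take four independent IID sequences: uniform $X_t$, symmetric signs $U_t$ and $\varsigma_t$, and marks $J_t\in\{0,1,2,\ldots\}$ with
\[
P(J_t=k)=2^{-k}y_k^{-\delta}g_k^{-2}\le2^{-k},\qquad k\ge1 .
\]
Define
\begin{align*}
E_{t,k}&=\{J_t=k,\ |X_t-X_{t+1}|\le g_k/\log n_k,\ (X_{t+2}-x)/g_k\in[z_1,z_2]\},\\
\epsilon_t&=U_t+\sum_{k\ge1}y_k\big\{\varsigma_t\one(E_{t,k})+\varsigma_{t-1}\one(E_{t-1,k})+g_k^{1/\delta}\varsigma_{t-2}\one(E_{t-2,k})\big\}.
\end{align*}
The process is stationary and $4$-dependent, with $E(\epsilon_t|X_t)=0$ and $\sigma^2\ge1$. Given $X_t$, the events $E_{t,k}$ and $E_{t-1,k}$ have probability at most $C2^{-k}y_k^{-\delta}$, and $E_{t-2,k}$ has probability at most $C2^{-k}y_k^{-\delta}g_k^{-1}$. For fixed $t$ the $E_{t,k}$ are disjoint, so A5 holds.

Let $n=n_k$ and $1\le t\le n-2$. Then $P(E_{t,k})=n^{-\delta/2+o(1)}$. Given $E_{t,k}$, the following hold with probability tending to one, uniformly in $t$: no other event $E_{t',k'}$ with $k'\ge k$ and $-1\le t'\le n$ occurs; $X_t$ is more than $3b_n$ away from $0$, $1$ and $x$; and no negligible event used above occurs. For the first of these, use the independence of the marks when $|t'-t|\le2$, and the independence of the events otherwise.

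In that case all errors other than $\epsilon_t,\epsilon_{t+1},\epsilon_{t+2}$ are at most $\log n$ in absolute value, $\OO=\{t,t+1\}$, and Step 1 gives $\hat h_n=a_n(1+o(1))$. Also $|\epsilon_{t+2}|/\sqrt{na_n}\sim a_n^{1/\delta-1/2}\log n$, which grows like a power of $n$. By (\ref{Delta}) and (\ref{Zcirc}) this observation dominates $\Delta(\hat h_n)$, and $\LL\ge cn^\lambda a_n^{2/\delta-1}$. The events just described are disjoint for different $t$. Hence
\[
\mathcal R_{n}(x)\ge n^{\lambda+\kappa(1-2/\delta)+1-\delta/2-o(1)}\qquad(n=n_k).
\]
The exponent is the third one in (\ref{exponents}), and it is positive.
\epf

\pf{Theorem \ref{variants}}
(a) Step 1 of the proof of Theorem \ref{expansion}, with $S_n$ in place of $S_n^-$ and with $d_t=0$, shows that the residual sum of squares satisfies (\ref{step1}) without the third term on the right. By (\ref{counts}) and (\ref{design}), $n^{-1}\mathrm{tr}\,H_h=(K_*(0)+o(1))/(nh)$. Therefore, outside a negligible event,
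\[
GCV(h)=CV(h)+\frac2{nh}\sum_t\{K_*(0)-\KK(X_t,X_t)\}\epsilon_t^2+o(A).
\]
Since $E\KK(X_t,X_t)=K_*(0)+o(1)$ and $e_t$ is independent of $X_t$, the terms with $t\notin\OO$ sum to $o(n)$ by Lemma \ref{sums}(a). So (\ref{exp}) holds for $GCV$, with $G$ replaced by
\[
\tilde G(h)=G(h)+2\sum_{t\in\OO}\{K_*(0)-\KK(X_t,X_t)\}\epsilon_t^2 .
\]
Then (\ref{near}) and (\ref{above}) persist, and (\ref{master}) holds with $A_g=\{\OO\ne\emptyset\}$. The computation in case (a) of Theorem \ref{sufficient}, with one outlier in place of two, gives $I_g\le C\pi_n$. This proves (\ref{equiv}) for $\tau>2+2\lambda$.

Conversely, let $J\subset(0,1)$ be a nondegenerate closed interval on which $f<1-R/(2K_*(0))$. If $\OO=\{s\}$ and $X_s\in J$, then, uniformly in $h$,
\[
\tilde G(h)=\Big\{2K_*(0)-\frac{2K_*(0)-R}{f(X_s)}+o(1)\Big\}\epsilon_s^2\le-c\epsilon_s^2 .
\]
Repeat Step 2 of the previous proof with the $n$ events $\{y\le\epsilon_s\le2y,\ X_s\in J\}$, redrawing $(X_s,\epsilon_s)$. Each has probability $n^{-\tau/2+o(1)}$, so $\inf_x\RR(x)\ge n^{1-\tau/2+\lambda-o(1)}$.

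(b) Choose $\gamma$ with $1/\delta<1/2-\gamma<\beta$. For large $n$, clipping alters only responses in $\OO$, and after clipping $|G(h)|+W-n\prec n^{2\beta}$. By the last assertion of Theorem \ref{expansion}, (\ref{near}) now holds outside a negligible event, whether or not $\OO$ is empty. Lemma \ref{local}(b) gives (\ref{equiv}).
\epf

\pf{Theorem \ref{ar}}
Here $K_*=K$, $K(0)=3/4$, $R=3/5$ and $\theta=2\kappa-3/5$, which increases to $7/5$ as $\kappa\uparrow1$. A1--A5 hold for every $\delta\in(2,\tau)$.

\emph{Divergence.} Formula (\ref{G0}) reads $G_0=\frac35(\sum_t\xi_t^2-3\xi_i\xi_j)$. We apply (\ref{plant}) with $\psi_l=\rho^l$ and $w=n^{-\tau/2+o(1)}$.

If $\rho<\rho_-$, take $\Sigma=\{i,j\}$ with $i\le n/4$ and $n/2\le j\le3n/4$. These configurations are effective because $2/(1-\rho^2)<3$. So $\RR(x)\ge n^{2-\tau+\theta-o(1)}$.

If $\rho_-<\rho<\rho_+$, take $\Sigma=\{s\}$ and $(i,j)=(s,s+1)$ with $s\le n/2$. These are effective because $1/(1-\rho^2)<3\rho$. So $\RR(x)\ge n^{1-\tau/2+\theta-o(1)}$.

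If $\rho>\rho_+$, take $\Sigma=\{n-1\}$ and $(i,j)=(n-1,n)$. This is effective because $1+\rho^2<3\rho$. So $\RR(x)\ge n^{-\tau/2+\theta-o(1)}$.

In each case the exponent is positive when $\tau<\tau(\rho)$ and $\kappa$ is close to one.

\emph{Convergence.} For $\rho_-<\rho<\rho_+$ apply Theorem \ref{sufficient}(b). Suppose then that $3\rho(1-\rho^2)<1$. We bound $I_g$ in (\ref{master}). On $[0,2]$,
\[
(K*K)(z)=\tfrac35-\tfrac34z^2+\tfrac38z^3-\tfrac3{160}z^5 ,
\]
and so $|K*K-2K|\le9/10$. Suppose that all outliers have regressors in $[2g,1-2g]$ and that exactly one pair $\{i,j\}$ of them is within $2g$. Then $G(h)\ge\frac35(\sum_\OO\epsilon_t^2-3|\epsilon_i\epsilon_j|)$ for $h\le g$. In this situation $A_g$ implies the event
\[
\mathcal C=\Big\{3|\epsilon_i\epsilon_j|\ge(1-2c_1)\sum_{t\in\OO}\epsilon_t^2+cn\ \mbox{ for some distinct }i,j\in\OO\Big\},
\]
which depends on the errors only. Otherwise $A_g$ requires two close pairs, or one close pair and an outlier within $2g$ of the boundary. For given indices, either possibility has probability $O(g^2)$. Requiring $|X_k-x|\le g$ as well multiplies this bound by $g$, since $x$ is interior. Conditioning on the errors therefore gives
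\[
I_g\le C\,E\Big[N^4\Big(1+\frac1n\sum_t\epsilon_t^2\Big)\{g^2\one(\OO\ne\emptyset)+g\one(\mathcal C)\}\Big].
\]
As in case (b) of Theorem \ref{sufficient}, the first part is at most $Cn^\eta g^2\pi_n$. Up to terms that vanish with $\gamma$ and $\eta$, its exponent in (\ref{master}) is $\kappa+2/5-\delta/2$. This is negative for $\delta$ close to $\tau$, because $\tau\ge14/5$ and $\kappa<1$.

For the second part, redefine $U_1=\epsilon_1$. Then $\epsilon_t=\sum_{s=1}^t\rho^{t-s}U_s$ with independent $U_s$, and $\sum\epsilon_t^2\le C\sum U_s^2$. Call $s$ a \emph{shock} if $|U_s|>M'=n^{1/2-2\gamma}$, and take $\gamma$ so small that $nM'^{-\delta}\le1$. For a fixed set $\Sigma$ of one or two times,
\begin{equation}\label{shock}
E\Big(1+\frac1n\sum_sU_s^2\Big)\one(\mbox{all }s\in\Sigma\mbox{ are shocks})\le CM'^{-\delta|\Sigma|}.
\end{equation}
Let $\ell=\lceil\log^2n\rceil$. Let $F$ be the event that two shocks occur within $\ell$ periods of each other, or that one occurs in the last $\ell$ periods. By (\ref{shock}), the expectation with $\one(F)$ as the indicator is at most $C\ell M'^{-\delta}$. So $F$ contributes the exponent $\theta-\delta/2$ to (\ref{master}), which is again negative for $\delta$ close to $\tau\ge14/5$.

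On $\mathcal C$ we have $u=\max_s|U_s|\ge c\sqrt n$. On $\mathcal C\setminus F$ the runs $[s,s+\ell)$ that start at shocks are disjoint and lie within the sample. In the run of $s$,
\[
\epsilon_t\one(t\in\OO)=\rho^{t-s}U_s+O(n^{-\gamma}u),
\]
and outside all runs the left side is $O(n^{-\gamma}u)$. Each run thus contributes $U_s^2/(1-\rho^2)+o(u^2)$ to $\sum_\OO\epsilon_t^2$, and this sum is at least $u^2(1-o(1))$. Consequently $3|\epsilon_i\epsilon_j|/\sum_\OO\epsilon_t^2$ is at most $3\rho(1-\rho^2)+o(1)$ unless $i$ and $j$ lie in two different runs. In the latter case it is at most $\frac32(1-\rho^2)+o(1)$.

Take $c_1$ small, depending on $\rho$. If $\rho>\rho_+$, both bounds are below $1-2c_1$, so $\mathcal C\subset F$ for large $n$ and we are done. If $\rho<\rho_-$, the event $\mathcal C\setminus F$ requires two shocks. By (\ref{shock}) it contributes the exponent $\theta+2-\delta$, which is negative for $\delta$ close to $\tau\ge17/5$.
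\epf

\end{document}
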